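# Additivity of the minimum output entropy for weakly non-Gaussian attenuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Datta, Lami and Rouzé modelled an optical fibre as a cascade of $n$ beam splitters fed with a non-Gaussian environment state, and showed that it approaches a thermal attenuator as $n\to\infty$. We prove that the additivity of the limiting channel is already exact at finite $n$. Consider a single-mode attenuator whose environment has bounded energy and is sufficiently close in trace norm to a thermal state of positive temperature. We show that its minimum output entropy is additive with every other channel, and is attained on a pure state that is unique up to displacements. If the environment is also diagonal in the Fock basis, products of coherent states are optimal among all entangled inputs. This covers every sufficiently long cascade with a finite-energy environment, and yields a single-letter formula for its classical capacity in the high-energy limit. For Fock-diagonal environments with finite moments of all orders, such as single photons, we determine the capacity at each fixed energy up to an error smaller than any power of $1/n$. The main tool is a pair of dimension-free second-order estimates for the entanglement entropy.

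## 1. Introduction

The classical capacity of the thermal attenuator is known because coherent states minimise its output entropy, even against inputs entangled over many uses [3, 4, 5]. The proof relies on exact identities between Gaussian channels. For general channels additivity fails [6], so it is natural to ask whether it survives when the noise is only approximately Gaussian.

The quantum central limit theorem [2] produces noise of exactly this kind. Becker, Datta, Lami and Rouzé [1] described a fibre by $n$ beam splitters of transmissivity $\lambda^{1/n}$, each fed with a state $\rho$. When $\rho$ has finite third moments and thermal Gaussification, they placed the classical capacity within $\mathcal O(n^{-1/4}\log n)$ of the thermal value. Optimal rates in the central limit theorem [7] and a version for channels [8] have since been found. Continuity arguments based on such results do not decide whether entangled inputs help at any finite $n$.

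For non-Gaussian attenuators, Huber and König [9] bounded the gain over coherent-state coding by a constant. Van Herstraeten, Guha and Cerf [10] gave capacity bounds and formulated conjectures on the minimising inputs. The entropy photon-number inequality [11] gives a lower bound on the output entropy of tensor powers, which depends on the environment only through its entropy.

In finite dimensions, Gour and Friedland [12] proved that the minimum output entropy is locally additive (see also [13]), and approximate additivity was studied in [14]. Exact additivity was recently obtained near the identity channel [15] and for qubit inputs [16]. These results do not apply to the thermal attenuator, which is infinite-dimensional and has a non-compact family of minimisers. It is also not a Hadamard channel, and at low noise it is not entanglement breaking.

We prove that the minimum output entropy is additive for all environments of bounded energy in a trace norm neighbourhood of a thermal state of positive temperature (Theorem 2). The neighbourhood does not depend on the partner channel or on the number of uses. The environment need not have any symmetry, full rank, or moments beyond the second. To our knowledge, this is the first additivity theorem for a full neighbourhood of a thermal environment.

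As an application, we compute the capacity of cascades with Fock-diagonal noise and finite moments to all orders in $1/n$ (Theorem 4). It exceeds the thermal value by an explicit term of order $n^{-2}$.

There are two limitations. The size of the neighbourhood comes from a compactness argument and is not explicit. Also, at finite input energy we do not prove exact additivity of the Holevo quantity.

**Layout of the paper:** Section 2 fixes the notation, and Section 3 recalls the Gaussian theorem. Section 4 states the results. The entropy estimates are proved in Section 5, the additivity theorem in Section 6, and the capacity formulae in Section 7.

## 2. Notation and Definitions

### 2.1 Mathematical notation

Hilbert spaces are separable and logarithms are natural. For a trace class operator $X\ge0$ put
$$H(X)=-\operatorname{Tr}X\log X,\qquad S(X)=H(X)+\operatorname{Tr}X\,\log\operatorname{Tr}X .$$
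Thus $S$ is the homogeneous extension of the von Neumann entropy. It is non-negative and superadditive. For a channel $\mathcal M$, set $S_{\min}(\mathcal M)=\inf_\omega S(\mathcal M(\omega))$. The binary entropy is $h_2$, and $\mathcal O(n^{-\infty})$ means $\mathcal O(n^{-m})$ for every $m$.

We identify a bipartite vector with a Hilbert–Schmidt operator $M$, of norm $\|M\|$. Its marginals are $MM^\dagger$ and, up to transposition, $M^\dagger M$. Define
$$F(M)=H(MM^\dagger),\qquad \mathsf S(M)=S(MM^\dagger).$$
By superadditivity, $\mathsf S$ does not increase when a contraction acts on either party.

We evaluate $F$ on the Schatten class $\mathcal T_{3/2}$. This class contains every vector one of whose parties consists of a finite-energy mode and a finite-dimensional system, since the singular values are then $\mathcal O(1/k)$. On $\mathcal T_{3/2}$ the function $F$ is continuously differentiable, with Hilbert–Schmidt gradient:
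$$F'(M;Z)=-2\operatorname{Re}\langle Z,(\log MM^\dagger+1)M\rangle .$$
Its Taylor remainder is
$$\mathcal R(M;Z)=F(M+Z)-F(M)-F'(M;Z).$$

For bounded $\alpha,\beta\ge0$, let $\mathsf L_\alpha$ and $\mathsf R_\beta$ denote left and right multiplication, and put
$$\Lambda_{\alpha,\beta}(Z)=\langle Z,-\log(\mathsf L_\alpha+\mathsf R_\beta)Z\rangle\in(-\infty,+\infty].$$
Since the logarithm is operator monotone, this form is decreasing in $\alpha$ and $\beta$.

We also use the Kubo–Mori product
$$\langle X,Y\rangle_\gamma=\int_0^\infty\operatorname{Tr}\big[X^\dagger(\gamma+t)^{-1}Y(\gamma+t)^{-1}\big]dt,$$
which is minus the Hessian of $H$ at $\gamma$. The norm $\|X\|_\gamma$ is decreasing in $\gamma$, and $\|X\|^2_{c\gamma}=\|X\|_\gamma^2/c$.

### 2.2 Attenuators and cascades

Let $\hat n=a^\dagger a$, and let $\mathcal D(z)$ be the displacement operator. The characteristic function of $\omega$ is $\chi_\omega(z)=\operatorname{Tr}[\omega\mathcal D(z)]$. The thermal state $\tau_N$ has mean photon number $N$ and entropy $g(N)=(N+1)\log(N+1)-N\log N$.

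Fix $\lambda\in(0,1)$, and let $U_\lambda$ be the beam splitter of transmissivity $\lambda$. The attenuator with single-mode environment $\sigma$ is
$$\mathcal N_\sigma(\omega)=\mathcal N_{\sigma,\lambda}(\omega)=\operatorname{Tr}_2\big[U_\lambda(\omega\otimes\sigma)U_\lambda^\dagger\big].$$
Its classical capacity $\mathcal C(\mathcal N_\sigma,E)$ at mean input photon number $E$ is the regularised energy-constrained Holevo quantity.

The cascade is the $n$-fold composition $\mathcal F_n=(\mathcal N_{\rho,\lambda^{1/n}})^n$. We use two facts from [1, Section 8]. First, $\mathcal F_n=\mathcal N_{\rho(\lambda,n),\lambda}$, where
$$\chi_{\rho(\lambda,n)}\big(\sqrt{1-\lambda}\,z\big)=\prod_{\ell=1}^n\chi_\rho(\sqrt{x_\ell}\,z),\qquad x_\ell=(1-\lambda^{1/n})\lambda^{(\ell-1)/n}. \tag{1}$$
Second, if $\rho$ is centred with finite energy, then $\rho(\lambda,n)$ has the same energy and converges in trace norm to the Gaussian state with the covariance matrix of $\rho$.

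## 3. The Gaussian minimum output entropy theorem

**Theorem 1** ([3, 5]). *For a single-mode phase-covariant or phase-contravariant Gaussian channel, the output of the vacuum majorises every other output. In particular, it has minimal entropy.*

We also need the decomposition on which this theorem rests. Given $N>0$, set
$$N'=(1-\lambda)N,\quad q=\frac{N'}{N'+1},\quad b=\log\frac1q,\quad \eta=\lambda(1-q),\quad S_0=g(N').$$
The eigenvalues of $\tau_{N'}$ are $t_k=(1-q)q^k$.

The channel $\mathcal N_{\tau_N}$ is a pure loss of transmissivity $\eta$ followed by a quantum-limited amplifier. The amplifier has the isometry
$$V_a|j\rangle=\sum_{d\ge0}a_{d,j}|d+j\rangle_B|d\rangle_I,\qquad a_{d,j}^2=\binom{d+j}{j}(1-q)^{j+1}q^d ,$$
in which $d$ has mean $(j+1)N'$. Hence $\mathcal N_{\tau_N}$ has the isometry
$$V_0|j\rangle=\sum_{\ell=0}^j\Big[\tbinom j\ell\eta^{j-\ell}(1-\eta)^\ell\Big]^{1/2}\,V_a|j-\ell\rangle\otimes|\ell\rangle_J , \tag{2}$$
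where $J$ carries the lost photons. The complement of the amplifier is a phase-contravariant measure-and-prepare channel:
$$\widetilde{\mathcal A}(\omega)=\operatorname{Tr}_B[V_a\omega V_a^\dagger]=\int\frac{d^2z}{\pi}\,\langle z|\omega|z\rangle\,|\sqrt{N'}z^*\rangle\langle\sqrt{N'}z^*| . \tag{3}$$
By Theorem 1, its outputs are majorised by $\tau_{N'}$.

## 4. Main results

### 4.1 Additivity near the thermal attenuator

**Theorem 2** (Additivity for weakly non-Gaussian attenuators). *Let $\lambda\in(0,1)$ and $0<N\le\bar N<\infty$. There is $\varepsilon=\varepsilon(\lambda,N,\bar N)>0$ such that the following hold for every single-mode state $\sigma$ with $\operatorname{Tr}[\sigma\hat n]\le\bar N$ and $\|\sigma-\tau_N\|_1\le\varepsilon$.*

*(a) For every quantum channel $\mathcal M$,*
$$S_{\min}(\mathcal N_\sigma\otimes\mathcal M)=S_{\min}(\mathcal N_\sigma)+S_{\min}(\mathcal M).$$
*In particular, $S_{\min}(\mathcal N_\sigma^{\otimes m})=m\,S_{\min}(\mathcal N_\sigma)$ for all $m$.*

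*(b) The value $S_{\min}(\mathcal N_\sigma)$ is attained on a pure state, which is unique up to displacements.*

*(c) If $\sigma$ is diagonal in the Fock basis, the pure minimisers are the coherent states.*

**Corollary 3** (Capacity at high energy). *For $\sigma$ as in Theorem 2,*
$$\mathcal C(\mathcal N_\sigma,E)=g(\lambda E)-S_{\min}(\mathcal N_\sigma)+o(1)\qquad(E\to\infty).$$

### 4.2 Applications to cascades of beam splitters

**Theorem 4** (Long cascades). *Let $\lambda\in(0,1)$, and let $\rho$ be a non-Gaussian single-mode state of finite energy.*

*(a) There is $n_0=n_0(\rho,\lambda)$ such that Theorem 2(a),(b) and Corollary 3 hold for $\mathcal F_n$ whenever $n\ge n_0$. If $\rho$ is Fock-diagonal, the pure minimisers are then the coherent states.*

*(b) Suppose that $\rho$ is Fock-diagonal, with finite moments of all orders and mean photon number $N$. Put $k_2=\operatorname{Tr}[\rho\,\hat n(\hat n-1)]-2N^2$. For every fixed $E>0$,*
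$$\mathcal C(\mathcal F_n,E)=g(\lambda E+N')-S\big(\mathcal F_n(|0\rangle\langle0|)\big)+\mathcal O(n^{-\infty}), \tag{4}$$
*and coherent-state codes achieve this rate. Moreover,*
$$\mathcal C(\mathcal F_n,E)=\mathcal C(\mathcal N_{\tau_N},E)+\frac{k_2^2\,(1+\lambda)^2\log^2\lambda}{32\,N^2(N'+1)^2}\,\frac1{n^2}+\mathcal O(n^{-3}). \tag{5}$$

For single-photon noise, the coefficient in (5) is $(1+\lambda)^2\log^2\lambda\,/\,[8(2-\lambda)^2]$.

### 4.3 Second-order estimates for the entanglement entropy

The following two estimates allow us to perturb one channel while its partner remains arbitrary. Their constants do not depend on any dimension.

**Proposition 5.** *Let $M_t=M+tZ$ for $t\in[0,1]$.*

*(a) For each $w\in(0,1]$ there is $C_w\ge1$ with the following property. If $M,Z\in\mathcal T_{3/2}$, and $M_tM_t^\dagger\le\alpha$ and $M_t^\dagger M_t\le\beta$ for all $t$, then*
$$\mathcal R(M;Z)\ge\Lambda_{\alpha,\,C_w\beta}(Z)-(1+w)\|Z\|^2 .$$

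*(b) If $M,Z$ are square matrices, and $M_tM_t^\dagger\ge\alpha>0$ and $M_t^\dagger M_t\ge\beta>0$ for all $t$, then $\mathcal R(M;Z)\le\Lambda_{\alpha,\beta}(Z)+C\|Z\|^2$, with $C$ universal.*

Part (a) is an operator-weighted form of the semiconvexity of $F$ that follows from the uniform smoothness inequalities of [21]. The next statement reverses it without any assumption of invertibility.

**Proposition 6.** *There is a universal $C$ such that, for all matrices $M,Z$ of the same shape and all $\nu,\nu'\ge0$,*
$$F\begin{pmatrix}M&Z\\0&M\end{pmatrix}-2F(M)\le\Lambda_{MM^\dagger+\nu,\;M^\dagger M+\nu'}(Z)+C\big(\|Z\|^2+\operatorname{Tr}\nu+\operatorname{Tr}\nu'\big).$$

## 5. Second-order estimates for the entanglement entropy: Proofs

*Proof of Proposition 5.* Suppose first that all $M_t$ are invertible square matrices. Choose bases in which $M_t=\operatorname{diag}(s_i)$ with $s_i>0$, and put $Z^\pm=(Z\pm Z^\dagger)/2$. The Daleckii–Krein formula for the Hermitian dilation of $M_t$ gives (cf. [12, 13])
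$$\frac12\frac{d^2}{dt^2}F(M_t)=\sum_\pm\sum_{i,j}\varphi_\pm(s_i,s_j)|Z^\pm_{ij}|^2,\qquad \varphi_\pm(x,y)=-1-\frac{x\log x^2\mp y\log y^2}{x\mp y}.$$
Both $\varphi_\pm$ are symmetric, and $|Z^+_{ij}|^2+|Z^-_{ij}|^2=\frac12(|Z_{ij}|^2+|Z_{ji}|^2)$. The sum therefore lies between $\sum_{ij}|Z_{ij}|^2\min_\pm\varphi_\pm(s_i,s_j)$ and the same expression with the maximum.

The function $\varphi_\pm(x,y)+1+\log x^2$ depends only on $y/x$. It is continuous for $y/x\in[0,1]$ and vanishes at $0$. Consequently
$$|\varphi_\pm(x,y)+\log(x^2+y^2)|\le C,\qquad \varphi_\pm(x,y)\ge-1-w-\log(x^2+C_wy^2).$$
The second bound holds by continuity when $y/x$ is small. Otherwise it follows from the first, once $C_w$ is large.

Both claims now follow from the monotonicity of $\Lambda$ and the formula $\mathcal R(M;Z)=\int_0^1(1-t)\frac{d^2}{dt^2}F(M_t)\,dt$.

For (a) in general, compress to finite dimensions, pad with zeros, and add $\epsilon\mathbb 1$ to $\alpha$ and $\beta$. Adding a small generic complex multiple of the identity to $M$ makes every $M_t$ invertible. Remove this perturbation, then the compression, and finally let $\epsilon\downarrow0$ by monotone convergence. ∎

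*Proof of Proposition 6.* We may assume that the matrices are square. Put
$$T=\begin{pmatrix}\sqrt\alpha&Z\\0&\sqrt\beta\end{pmatrix},\qquad \Xi(\alpha,\beta)=F(T)-H(\alpha)-H(\beta).$$
By polar decomposition, the quantity to be bounded is $\Xi(MM^\dagger,M^\dagger M)$. By continuity we may take $\alpha,\beta>0$.

The matrix $TT^\dagger$ depends on $\alpha$ only through its upper left block $\alpha+ZZ^\dagger$. The operator Jensen inequality gives $(\log X)_{11}\le\log X_{11}$. Hence, for $\xi\ge0$,
$$\begin{aligned}-\frac d{du}\Xi(\alpha+u\xi,\beta)&\le\operatorname{Tr}\xi\big[\log(\alpha+u\xi+ZZ^\dagger)-\log(\alpha+u\xi)\big]\\&=\int_0^1\langle\xi,ZZ^\dagger\rangle_{\alpha+u\xi+rZZ^\dagger}\,dr\le\int_0^1\Big(\frac{\operatorname{Tr}\xi}{u}\,\frac{\|Z\|^2}{r}\Big)^{1/2}dr .\end{aligned}$$
The last step is Cauchy–Schwarz, in the spirit of [22]. Integrating over $u$ gives
$$\Xi(\alpha,\beta)\le\Xi(\alpha+\xi,\beta)+4\|Z\|\sqrt{\operatorname{Tr}\xi}.$$
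The same holds in the second argument, by considering $T^\dagger T$.

At the stated cost, we may therefore replace $\alpha,\beta$ by
$$\alpha'=\alpha+\nu+4ZZ^\dagger,\qquad\beta'=\beta+\nu'+4Z^\dagger Z.$$
Let $T_t$ be the corresponding triangular matrix with corner $tZ$. By the triangle inequality, $T_tT_t^\dagger$ and $T_t^\dagger T_t$ are both at least $\frac14(\alpha'\oplus\beta')$. The derivative of $F(T_t)$ vanishes at $t=0$. Proposition 5(b) gives $\Xi(\alpha',\beta')\le\Lambda_{\alpha',\beta'}(Z)+C\|Z\|^2$, and monotonicity of $\Lambda$ finishes the proof. ∎

We also need a two-sided form of Klein's inequality.

**Lemma 7.** *If $Z=PZP'$ for finite-rank projections $P,P'$, then*
$$\Lambda_{\alpha,\beta}(Z)\ge\mathsf S(Z)-\|Z\|^2\log\big(\operatorname{Tr}[P\alpha]+\operatorname{Tr}[P'\beta]\big).$$

*Proof.* Let $Z=\sum_iz_i|u_i\rangle\langle v_i|$ be a singular value decomposition. The compression of $\mathsf L_\alpha+\mathsf R_\beta$ to the span of the $|u_i\rangle\langle v_i|$ is diagonal, with entries $c_i=\langle u_i|\alpha|u_i\rangle+\langle v_i|\beta|v_i\rangle$. The operator Jensen inequality gives $\Lambda_{\alpha,\beta}(Z)\ge-\sum_iz_i^2\log c_i$. Now apply the log-sum inequality. ∎

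## 6. Additivity near the thermal attenuator: Proofs

**Outline of this section.**

- *Localisation:* an input that violates additivity must have a marginal close to a coherent state (Section 6.1).
- *Local inequality:* near such a state, an excitation of weight $\delta$ raises the entropy by at least $c\delta$ beyond the linear term, however it is entangled with the partner (Section 6.2).
- *Conclusion:* expanding around an approximate minimiser removes the linear term (Section 6.3).

### 6.1 Preliminary steps

Let $A$ be the input mode. Let $R,R'$ be finite-dimensional systems, representing the output and the environment of the partner channel. We call a unit vector
$$\Psi=\sum_j|j\rangle_A\otimes Y_j,\qquad Y_j\in R\otimes R',$$
**$s$-admissible** if $\mathsf S(Y)\ge s\|Y\|^2$ for all $Y$ in the span $\mathcal K$ of the $Y_j$. This property is invariant under unitaries on $A$. We write $\omega$ for the marginal on $A$, with Fock entries $\omega_{ij}$, and set
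$$\mu=\sum_jY_jY_j^\dagger,\qquad\mu'=\sum_jY_j^\dagger Y_j.$$

For $T:A\to B\otimes E$, we regard $T\Psi=\sum_jT_j\otimes Y_j$ as an operator across the cut $BR:ER'$, where $T_j=T|j\rangle$. Call $T$ **$\kappa$-bounded** if $\sum_jT_jT_j^\dagger\le\kappa\mathbb 1$ and $\sum_jT_j^\dagger T_j\le\kappa\mathbb 1$. Writing $M=T\Psi$ as a row times a column, we then have
$$MM^\dagger\le\kappa\,\mathbb 1\otimes\mu,\qquad M^\dagger M\le\kappa\,\mathbb 1\otimes\mu'. \tag{6}$$
This also holds for unnormalised $\Psi$. A Hilbert–Schmidt map $T$ is $\|T\|_2^2$-bounded, and $\kappa$-boundedness is preserved by contractions on $A$, $B$ or $E$.

Let $V_\sigma$ be the isometry of $\mathcal N_\sigma$ obtained from the canonical purification of $\sigma$. The Powers–Størmer inequality gives $\|V_\sigma-V_{\tau_N}\|_\infty^2\le\|\sigma-\tau_N\|_1$. After a fixed embedding of the environment into a space $E\supseteq I\otimes J$, we may assume that $V_{\tau_N}=V_0$.

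Displacing the input of $V_\sigma$ changes its output by local displacements. Resolving the identity into coherent states therefore shows that the two sums above are $\lambda^{-1}\mathbb 1$ and, up to transposition and the embedding, $(1-\lambda)^{-1}\mathbb 1\otimes\sigma$. So every $V_\sigma$ is $\kappa$-bounded with
$$\kappa=\max\{\lambda^{-1},(1-\lambda)^{-1}\}.$$

The next lemma is the standard argument for Hadamard channels [17, 18].

**Lemma 8.** *Let $\mathcal K$ be as above, and let $\Psi'\in A\otimes J\otimes\mathcal K$ have finite energy in $A$ and $J$. Let $\Gamma$ be a bounded Fock-diagonal operator on $I$. Put $M=\Gamma V_a\Psi'$, across the cut $BR:IJR'$, and let $\zeta$ be its marginal on $I$. Then*
$$F(M)\ge H(\zeta)+s\|M\|^2,\qquad\text{equivalently}\qquad\mathsf S(M)\ge S(\zeta)+s\|M\|^2 .$$

*Proof.* Normalise $M$. By (3), its marginal on $IJR'$ is a mixture of products of a state on $I$ with the $JR'$ marginal of the normalised vector $\langle z|\Psi'\rangle$. The latter marginal has the same entropy as the $R$ marginal of that vector, which is at least $s$ by concavity. Concavity of the conditional entropy gives $S(JR'|I)\ge s$. ∎

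**Lemma 9.** *Let $f(\sigma)=S\big((\mathcal N_\sigma\otimes\mathrm{id})(\omega_{AR})\big)$, where the system $R$ and the state $\omega_{AR}$ are arbitrary. On the states with $\operatorname{Tr}[\sigma\hat n]\le\bar N$, either $f\equiv\infty$, or $f$ is uniformly continuous in trace norm with a modulus depending only on $\bar N$.*

*Proof.* Let $\sigma$ have mean photon number $N_\sigma$. Adding one photon of Gaussian displacement noise gives a state $\bar\sigma$ which is both a mixture of displaced copies of $\sigma$ and a mixture of coherent states. The function $f$ is invariant under displacements, and Holevo quantities decrease under channels. Hence $f(\bar\sigma)$ exceeds each of $f(\sigma)$ and $f(|0\rangle\langle0|)$ by an amount in $[0,S(\bar\sigma)]$. So these two values are both infinite, or differ by at most $g(N_\sigma+1)$.

We now argue as in [19, 20]. Write the canonical purifications of $\sigma,\sigma'$ as $\phi=\phi'+\epsilon\xi$, where $\epsilon^2\le\|\sigma-\sigma'\|_1$ and $\xi$ is a unit vector. The marginal $\sigma_\xi$ of $\xi$ has energy at most $4\bar N/\epsilon^2$. By Cauchy–Schwarz,
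$$\sigma\le(1+\epsilon)^2\hat\sigma,\qquad\hat\sigma=\frac{\sigma'+\epsilon\sigma_\xi}{1+\epsilon}.$$
Thus $\hat\sigma$ arises from each of $\sigma,\sigma'$ by mixing in, with weight $\mathcal O(\epsilon)$, a state of energy $\mathcal O(\epsilon^{-2})$. The entropy of a binary mixture exceeds the average entropy by an amount between $0$ and $h_2$ of the weight. The first paragraph then gives $|f(\sigma)-f(\sigma')|=\mathcal O(\epsilon\log\frac1\epsilon)$. ∎

**Lemma 10** (Localisation). *Let $\sigma_i\to\tau_N$ with energies at most $\bar N$. Let $\Psi_i$ be $s_i$-admissible, with finite-energy marginals $\omega_i$. If $F(V_{\sigma_i}\Psi_i)\le S_0+s_i+o(1)$, then $\sup_z\langle z|\omega_i|z\rangle\to1$.*

*Proof.* Let $\zeta_i$ be the marginal of $V_0\Psi_i$ on $I$. Lemmas 8 and 9 give $S(\zeta_i)\le S_0+o(1)$. By Theorem 1, the decreasingly ordered spectrum $p$ of $\zeta_i$ is majorised by $t$. Therefore
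$$S(\zeta_i)\ge-\sum_kt_k\log p_k=S_0+D(t\|p).$$
By Pinsker's inequality, $\operatorname{Tr}\zeta_i^2\to\operatorname{Tr}\tau_{N'}^2$.

Put $r=\eta N'$. Then $|\chi_{\zeta_i}(z)|^2=|\chi_{\omega_i}(\sqrt r z^*)|^2e^{-(2N'+1-r)|z|^2}$. Let $\omega_i^-$ be the state with characteristic function $|\chi_{\omega_i}(z/\sqrt2)|^2$, obtained by mixing $\omega_i$ with its phase space inversion on a balanced beam splitter. The Plancherel identity gives
$$\operatorname{Tr}\zeta_i^2=\frac1{2r}\operatorname{Tr}[\omega_i^-\tau_{N''}],\qquad 2N''+1=\frac{2N'+1-r}{r}>1 .$$
The largest eigenvalue of $\tau_{N''}$ is simple and belongs to the vacuum, for which the right side equals $\operatorname{Tr}\tau_{N'}^2$. Hence $\omega_i^-\to|0\rangle\langle0|$, and $|\chi_{\omega_i}(z)|^2\to e^{-|z|^2}$.

The symmetrised position and momentum distributions of $\omega_i$ are thus tight. After a displacement that moves both medians to zero, the distributions themselves are tight, so the states are relatively compact in trace norm. Every limit point has $|\chi(z)|^2=e^{-|z|^2}$. Both its quadrature variances are then $\frac12$, so it is coherent. ∎

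### 6.2 The local inequality

**Proposition 11.** *There are $c,\varepsilon_0>0$, depending only on $\lambda$ and $N$, with the following property. Let $V:A\to B\otimes E$ be a $\kappa$-bounded isometry, and let $\Psi$ be $s$-admissible. Suppose that $A_0=V|0\rangle$ and $V\Psi$ lie in $\mathcal T_{3/2}$, and that*
$$\|V-V_0\|_\infty\le\varepsilon_0,\qquad F(A_0)\le S_0+\varepsilon_0,\qquad\delta:=1-\omega_{00}\le\varepsilon_0,\qquad\omega_{10}=0 .$$
*Then, with $\phi=\sum_{j\ge1}\omega_{j0}|j\rangle$,*
$$F(V\Psi)\ge F(A_0)+s+F'(A_0;V\phi)+c\,\delta .$$

*Proof.* The case $\delta=0$ is immediate. Restrict $R,R'$ so that $\mu,\mu'$ are invertible, and set
$$\Psi_1=\sum_{j\ge1}|j\rangle\otimes Y_j,\qquad M_0=A_0\otimes Y_0,\qquad Z=V\Psi_1 .$$
The marginals $\nu\le\mu$ and $\nu'\le\mu'$ of $\Psi_1$ have trace $\delta$.

Since $V$ is an isometry, $Z$ is orthogonal to every vector $A_0\otimes Y$. It follows that $F'(M_0;Z)=F'(A_0;V\phi)$. Also,
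$$F(M_0)=(1-\delta)(F(A_0)+s)+\gamma,\qquad\gamma:=F(Y_0)-(1-\delta)s\ge0 .$$
The quantity to be bounded is therefore
$$\Delta:=F(V\Psi)-F(A_0)-s-F'(A_0;V\phi)=\mathcal R(M_0;Z)-s\delta+\gamma-\delta F(A_0). \tag{7}$$

Suppose that the proposition fails. Then there is a sequence of data, whose index we suppress, along which
$$V\to V_0,\qquad F(A_0)\le S_0+o(1),\qquad0<\delta\to0,\qquad\Delta\le o(\delta).$$
The number $s$ and the dimensions of $R,R'$ may be unbounded along this sequence.

Fix $w\in(0,1]$ and a large integer $K$, and put $L=K^2$. All estimates below hold far enough along the sequence. Constants $C$ depend only on $\lambda,N$, and constants $C(w)$ also on $w$. The symbol $\epsilon_K$ denotes numbers that tend to $0$ as $K\to\infty$ with $w$ fixed.

The Schmidt coefficients of $V_0|0\rangle=\sum_k\sqrt{t_k}\,|k\rangle|k,0\rangle$ are distinct. After local unitaries on $B$ and $E$ that tend to the identity, we may assume that the first $L+1$ Schmidt terms of $A_0$ are $\sqrt{\theta_k}\,|k\rangle|k,0\rangle$, with $\theta_k\to t_k$. For $r\le L$, let $P_r$ and $P_r'$ project onto the vectors $|k\rangle$ and $|k,0\rangle$ with $k\le r$.

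**Step 1: a priori bounds.** By Lemma 7, the quadratic form
$$Q(Y)=\Lambda_{\mu,\mu'}(Y)-(s-\log2)\|Y\|^2$$
is non-negative on $\mathcal K$. Extend it to $B\otimes E\otimes\mathcal K$ by summing over the entries in orthonormal bases of $B$ and $E$. For bounded $T$ we then have
$$Q(T\Psi_1)=\operatorname{Tr}[\mathsf Q\,T^\dagger T],$$
where $\mathsf Q\ge0$ acts on $A$ and $\operatorname{Tr}\mathsf Q=\sum_{j\ge1}Q(Y_j)=Q(Z)$. We claim that, for all large $K$,
$$\operatorname{Tr}\mathsf Q\le C\delta,\qquad\sum_{j>K}\omega_{jj}\le C\delta/K. \tag{8}$$

Let $\theta=A_0A_0^\dagger$ and $\theta'=A_0^\dagger A_0$. By (6), the segment $M_t=M_0+tZ$ satisfies
$$M_tM_t^\dagger\le2\kappa(\theta\otimes\mu+\mathbb 1\otimes\nu),\qquad M_t^\dagger M_t\le2\kappa(\theta'\otimes\mu'+\mathbb 1\otimes\nu').$$
Let $Z_{kl}\in\mathcal K$ be the entries of $Z$ in eigenbases of $\theta$ and $\theta'$. By (7), $\mathcal R(M_0;Z)-s\delta\le C\delta$. Proposition 5(a), with its parameter equal to $1$, now gives $\sum_{k,l}y_{kl}\le C\delta$, where
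$$y_{kl}=\Lambda_{\theta_k\mu+\nu,\;\theta'_l\mu'+\nu'}(Z_{kl})-(s-\log4)\|Z_{kl}\|^2 .$$
Monotonicity of $\Lambda$ and Lemma 7 give, respectively,
$$y_{kl}\ge Q(Z_{kl})\ge0,\qquad y_{kl}\ge\|Z_{kl}\|^2\log\frac4{\theta_k+\theta_l'+2\delta}.$$
The first inequality proves the first half of (8). The second gives $\|(P_r^\perp\otimes P_r'^\perp)Z\|^2\le C\delta/r$ for $1\le r\le L$.

Take $r=\lfloor\eta K/2\rfloor$. By (2), the vectors $(P_r^\perp\otimes P_r'^\perp)V_0|j\rangle$ are mutually orthogonal. For $j>K$ their squared norms are at least $\frac12$, since both $\ell\ge1$ and $j-\ell>r$ hold with high probability. As $V\to V_0$, the second half of (8) follows.

Now split
$$Z_c=(P_L\otimes P_L')Z,\qquad Z'=Z-Z_c.$$
Both $M_0$ and $M_0+Z_c$ are block diagonal with respect to $P_L,P_L'$. They differ only in the block on which $Z'$ vanishes, so $F'(M_0;Z')=F'(M_0+Z_c;Z')$. Hence
$$\mathcal R(M_0;Z)=\mathcal R(M_0;Z_c)+\mathcal R(M_0+Z_c;Z'),\qquad\delta=\|Z_c\|^2+\|Z'\|^2. \tag{9}$$
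Up to small errors, $Z'$ is the part in which a photon is lost, and $Z_c$ is the part in which none is.

**Step 2: the part with lost photons.** We show that
$$\mathcal R(M_0+Z_c;Z')-s\|Z'\|^2\ge(S_0-1)\sum_{j\ge1}(1-\eta^j)\omega_{jj}-(2w+\epsilon_K)\delta. \tag{10}$$

Proposition 5(a) applies with
$$\alpha=(1+w)M_0M_0^\dagger+\tfrac4w\big(Z_cZ_c^\dagger+Z'Z'^\dagger\big)+K^{-4}\,\mathbb 1\otimes\mu$$
and with the analogous operator $\beta$ on $ER'$. By (6), we have $K^{-4}\mathbb 1\otimes\mu\le\alpha\le C(w)\mathbb 1\otimes\mu$, and likewise for $\beta$. Operator monotonicity of the logarithm then gives
$$\Lambda_{\alpha,C_w\beta}(X)-s\|X\|^2=Q(X)+\langle X,\mathsf HX\rangle,\qquad\|\mathsf H\|_\infty\le4\log K+C(w), \tag{11}$$
for a self-adjoint operator $\mathsf H$.

Let $\Pi$ project onto the vectors $|d,\ell\rangle_{IJ}$ with $d\le L$ and $1\le\ell\le K$. Let $P_{\le K}$ be the input projection onto at most $K$ photons. Put
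$$T'=(\mathbb 1-P_L\otimes P_L')V,\qquad T^\circ=\Pi V_0P_{\le K},\qquad Z^\circ=T^\circ\Psi_1,$$
so that $Z'=T'\Psi_1$.

On inputs with $j\le K$, the limit of $T'$ differs from $T^\circ$ only in components with $d>L-K$. These have weight at most $C/K$, by Markov's inequality. Together with (8), this gives
$$\|Z'-Z^\circ\|^2\le C\delta/K,\qquad\|Z^\circ\|^2=\sum_{j\ge1}(1-\eta^j)\omega_{jj}+\mathcal O(\delta/K). \tag{12}$$

The limit of $T'^\dagger T'$ dominates $V_0^\dagger\Pi V_0$. The latter is Fock-diagonal, so it dominates $T^{\circ\dagger}T^\circ$. By (8), it follows that $Q(Z')\ge Q(Z^\circ)-o(\delta)$. Since $K^{-1/2}\log K\to0$, equations (11) and (12) allow us to replace $Z'$ by $Z^\circ$ in the bound of Proposition 5(a):
$$\mathcal R(M_0+Z_c;Z')-s\|Z'\|^2\ge\Lambda_{\alpha,C_w\beta}(Z^\circ)-(s+1+w)\|Z^\circ\|^2-\epsilon_K\delta .$$

The vector $Z^\circ$ is supported on at most $L+K$ photons in $B$, and on the range of $\Pi$. The trace of $\alpha$ over the first subspace is at most $1+w+C/K$. The trace of $\beta$ over the second is at most $C/K$, because $\Pi A_0\to0$ and $\Pi$ has rank $K(L+1)$. Lemmas 7 and 8 therefore give
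$$\Lambda_{\alpha,C_w\beta}(Z^\circ)\ge\mathsf S(Z^\circ)-(w+\epsilon_K)\delta\ge S(\Gamma\zeta\Gamma)+s\|Z^\circ\|^2-(w+\epsilon_K)\delta .$$
Here $\Gamma$ projects onto $d\le L$. The operator $\zeta$, of trace at most $\delta$, is the image under $\widetilde{\mathcal A}$ of a positive operator supported on at most $K$ photons.

The normalisation $\hat\zeta$ of $\zeta$ has energy at most $(K+1)N'$, so $p=\operatorname{Tr}[\Gamma^\perp\hat\zeta]\le C/K$. Theorem 1 and pinching give
$$S_0\le S(\hat\zeta)\le S(\Gamma\hat\zeta\Gamma)+p\,g\big((K+1)N'/p\big)+h_2(p)\le S(\Gamma\hat\zeta\Gamma)+\epsilon_K .$$
Thus $S(\Gamma\zeta\Gamma)\ge S_0\|Z^\circ\|^2-\epsilon_K\delta$, and (10) follows from (12).

**Step 3: comparison with a filtered amplifier.** Identify $|l\rangle_I$ with $|l,0\rangle_{IJ}$. Let $\tilde\theta$ be the Fock-diagonal state with $\tilde\theta_k=\theta_k$ for $k\le L$, and with $\tilde\theta_k$ proportional to $t_k$ for $k>L$. Then $\tilde\theta_k/t_k\to1$ uniformly in $k$. Define
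$$\tilde\Gamma=\sum_d\sqrt{\tilde\theta_d/t_d}\,|d\rangle\langle d|,\qquad\tilde V=\tilde\Gamma V_a\,\eta^{\hat n/2}P_{\le K},\qquad\tilde M_0=\tilde V|0\rangle\otimes Y_0,$$
and put $\mathcal B(X)=\mathcal R(\tilde M_0;X)-s\|X\|^2$. The operators $M_0$ and $\tilde M_0$ agree on the block that carries $Z_c$. Hence
$$\mathcal R(M_0;Z_c)-s\|Z_c\|^2=\mathcal B(Z_c).$$
We claim that
$$\mathcal B(Z_c)\ge\mathcal B(\tilde V\Psi_1)-\epsilon_K\delta. \tag{13}$$

Consider the operators $T\Psi\in\mathcal T_{3/2}$ with $\|T\|_2$ at most a fixed constant. On any segment between two of them, (6) and Proposition 5(a) give
$$\mathcal R(M;X)-s\|X\|^2\ge Q(X)-C\|X\|^2\ge-C\|X\|^2 .$$
So $F-(s-C)\|\cdot\|^2$ is convex on this set. This remains true if $B$ and $I$ are each tensored with $\mathbb C^2$.

For $T:A\to B\otimes I$, define the weighted norm
$$\|T\|_*^2=\sum_{j,k,l}(1+k+l)\,|\langle k,l|T|j\rangle|^2 .$$
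It is finite for $T_*=V_a\eta^{\hat n/2}$, since $\eta<1$. Let $\|T-T_*\|_*\le2$ and $X=T\Psi_1$. We have just seen that $\mathcal B(\pm X)\ge-C\delta$.

For an upper bound, note that $(\tilde M_0+X)\oplus(\tilde M_0-X)$ is unitarily equivalent to
$$\begin{pmatrix}\tilde M_0&X\\X&\tilde M_0\end{pmatrix}=\frac12\begin{pmatrix}\tilde M_0&2X\\0&\tilde M_0\end{pmatrix}+\frac12\begin{pmatrix}\tilde M_0&0\\2X&\tilde M_0\end{pmatrix}.$$
Apply convexity, and then Proposition 6 with the positive operators $\tilde\theta\otimes\nu$ and $\tilde\theta\otimes\nu'$. The proposition is used on finite Fock truncations, followed by a limit. We obtain
$$\begin{aligned}\mathcal B(X)+\mathcal B(-X)&\le4\Lambda_{\tilde\theta\otimes\mu,\;\tilde\theta\otimes\mu'}(X)-4s\|X\|^2+C\delta\\&\le4Q(X)+C\sum_{k,l}(1+k+l)\|X_{kl}\|^2+C\delta\le C\delta .\end{aligned}$$
The second line uses $-\log\min\{\tilde\theta_k,\tilde\theta_l\}\le C(1+k+l)$ and (8).

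Thus $T\mapsto\mathcal B(T\Psi_1)+C\|T\Psi_1\|^2$ is convex, and bounded in modulus by $C\delta$, on the ball of radius $2$ around $T_*$. It follows that $T\mapsto\mathcal B(T\Psi_1)$ is $C\delta$-Lipschitz on the ball of radius $1$. Both $(P_L\otimes P'_L)V$ and $\tilde V$ eventually lie within $\epsilon_K$ of $T_*$. This proves (13).

**Step 4: the entropy gain.** Let $\zeta$ now be the marginal of $\tilde V\Psi$ on $I$. The operator $\tilde V\Psi_1$ has no diagonal entries in the Fock bases. It is therefore orthogonal to $\tilde M_0$, and $F'(\tilde M_0;\tilde V\Psi_1)=0$. Lemma 8 gives
$$\mathcal B(\tilde V\Psi_1)+\gamma\ge H(\zeta)-(1-\delta)S(\tilde\theta).$$
The partner channel no longer appears on the right side.

Since $\tilde\theta+u(\zeta-\tilde\theta)\ge(1-u)\tilde\theta$ for $u\in[0,1]$, Taylor's formula gives, as in [23],
$$H(\zeta)\ge S(\tilde\theta)-\operatorname{Tr}\big[(\zeta-\tilde\theta)(\log\tilde\theta+1)\big]-\|\zeta-\tilde\theta\|_{\tilde\theta}^2 .$$
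Explicitly,
$$\zeta=\sum_{i,j\le K}\omega_{ij}\,\eta^{(i+j)/2}\,\tilde\Gamma\widetilde{\mathcal A}(|i\rangle\langle j|)\tilde\Gamma,\qquad\widetilde{\mathcal A}(|i\rangle\langle j|)=\sum_ka_{k-i,i}\,a_{k-j,j}\,|k-i\rangle\langle k-j| .$$
Each $\widetilde{\mathcal A}(|i\rangle\langle j|)$ has finite Kubo–Mori norm at $\tau_{N'}$. For $j\ge1$, direct computation gives
$$-\operatorname{Tr}\big[\widetilde{\mathcal A}(|j\rangle\langle j|)\log\tau_{N'}\big]=S_0+bN'j,$$
$$\|\widetilde{\mathcal A}(|j\rangle\langle0|)\|^2_{\tau_{N'}}=\sum_da_{d,j}^2\,t_{d+j}\frac{jb}{t_d-t_{d+j}}=\frac{jb\,q^j}{1-q^j}.$$

In $\zeta-\tilde\theta$, the terms with indices $(j,0)$ and $(0,j)$, for $j\ge1$, are mutually orthogonal. All other terms have coefficients $\mathcal O(\delta)$. Using $\omega_{10}=0$ and $|\omega_{j0}|^2\le\omega_{jj}$, we get
$$\|\zeta-\tilde\theta\|^2_{\tilde\theta}\le2\sum_{j=2}^K\eta^j\omega_{jj}\frac{jb\,q^j}{1-q^j}+o(\delta).$$
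For $j\ge2$ we have $2q^j/(1-q^j)\le N'-q/(1+q)$. With $c_0=bq/(1+q)>0$, it follows that
$$\mathcal B(\tilde V\Psi_1)+\gamma\ge\delta+(S_0-1+c_0)\sum_{j=1}^K\eta^j\omega_{jj}-o(\delta). \tag{14}$$

**Step 5: conclusion.** Insert (9), (10), (13) and (14) into (7). The terms $\delta$, $(S_0-1)\delta$ and $-S_0\delta$ cancel, leaving
$$\Delta\ge c_0\sum_{j=1}^K\eta^j\omega_{jj}-(2w+\epsilon_K)\delta-o(\delta).$$
By (8), there is $K_1$, depending only on $\lambda$ and $N$, with $\sum_{j=1}^{K_1}\omega_{jj}\ge\delta/2$. Choose $w$, and then $K\ge K_1$, so that $2w+\epsilon_K\le c_0\eta^{K_1}/4$. Then $\liminf\Delta/\delta>0$, a contradiction. ∎

### 6.3 Proof of Theorem 2

**Centring.** We choose $\varepsilon_1>0$ small, and then $\varepsilon$ small. By Lemma 9 we can ensure that $S(\mathcal N_\sigma(|0\rangle\langle0|))\le S_0+\varepsilon_1/2$.

Let $\psi$ be a unit vector of $A$, and let $\Psi$ be $s$-admissible. Suppose that both have finite energy, and that
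$$S(\mathcal N_\sigma(\psi))\le S_0+\varepsilon_1,\qquad F(V_\sigma\Psi)\le S_0+s+\varepsilon_1. \tag{15}$$
By Lemma 10, we can displace $\psi$ and $\omega$ to lie as close to the vacuum as we wish, provided $\varepsilon_1$ and $\varepsilon$ are small enough. Adjust the phase of $\psi$, and choose a unitary $W$ close to the identity with $W|0\rangle=\psi$.

The continuous function
$$z\longmapsto\langle1|W^\dagger\mathcal D(z)\,\omega\,\mathcal D(z)^\dagger W|0\rangle$$
is uniformly close to $ze^{-|z|^2}$. It has winding number one on a small circle, so it vanishes at some small $z$. Proposition 11 then applies to the isometry $V_\sigma W$ and the vector $W^\dagger\mathcal D(z)\Psi$.

By displacement covariance, we have shown the following. Under (15), one can displace $\Psi$ so that $\delta=1-\langle\psi|\omega|\psi\rangle\le\frac12$ and
$$F(V_\sigma\Psi)\ge S(\mathcal N_\sigma(\psi))+s+F'(V_\sigma\psi;V_\sigma\phi)+c\delta,\qquad\phi=(\mathbb 1-|\psi\rangle\langle\psi|)\,\omega\psi . \tag{16}$$

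**Removing the linear term.** Let $S_*$ be the infimum of the output entropy of $\mathcal N_\sigma$ over finite-energy inputs. For $u>0$, let $\psi_u$ minimise
$$S(\mathcal N_\sigma(\psi))+u\langle\psi|\hat n|\psi\rangle$$
over unit vectors. It exists by compactness and lower semicontinuity. Comparison with the vacuum shows that it satisfies the first condition in (15).

Write $e_u=\langle\psi_u|\hat n|\psi_u\rangle$. As $u\to0$, the minimum tends to $S_*$. Hence $S(\mathcal N_\sigma(\psi_u))\to S_*$ and $ue_u\to0$. For every finite-energy $\phi\perp\psi_u$, stationarity gives
$$F'(V_\sigma\psi_u;V_\sigma\phi)=-2u\operatorname{Re}\langle\hat n^{1/2}\phi,\hat n^{1/2}\psi_u\rangle .$$

Fix $\Psi$ satisfying (15), and use (16) with $\psi=\psi_u$. Since $\delta\le\frac12$, Chebyshev's inequality for the quadratures shows that the displacement has squared size $\mathcal O(1+e_u)$, with a constant depending on $\Psi$. The displaced $\omega$, and hence $\phi$, has energy $\mathcal O(1+e_u)$. So the linear term in (16) is $\mathcal O(u(1+e_u))$, which tends to zero. We conclude that
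$$F(V_\sigma\Psi)\ge S_*+s+c\,\limsup_{u\to0}\Big(1-\sup_z\langle\psi_u|\mathcal D(z)\omega\mathcal D(z)^\dagger|\psi_u\rangle\Big). \tag{17}$$
If $\Psi$ violates (15), then $F(V_\sigma\Psi)>S_*+s$ trivially. Thus
$$F(V_\sigma\Psi)\ge S_*+s\quad\text{for every finite-energy $s$-admissible }\Psi. \tag{18}$$

**Proof of (a).** Take a pure input $\Phi$ of $\mathcal N_\sigma\otimes\mathcal M$ with finite output entropy. Let $R,R'$ be the output and environment of $\mathcal M$. We reduce to (18) by three approximations, none of which increases the entropy in the limit.

1. For $x<1$, the operator $x^{\hat n}\otimes x^{\hat n}$ commutes with $U_\lambda$. Replacing $\Phi$ by $x^{\hat n}\Phi$ and $\sigma$ by $x^{\hat n}\sigma x^{\hat n}$ therefore acts on the purified output by local contractions, which do not increase $\mathsf S$. Normalise, let $x\uparrow1$, and restore $\sigma$ by Lemma 9. So we may assume that $\Phi$ has finite energy in $A$. With $\mathcal M$ trivial, this also shows that $S_*=S_{\min}(\mathcal N_\sigma)$.

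2. Truncate $A$ in the Fock basis and normalise. Then $S(B|R)$ converges, by the energy-constrained continuity bound of [19]. The upper limit of $S(R)$ does not exceed its original value, by concavity. So we may assume that $\Phi$ has finite Schmidt rank. After the isometry of $\mathcal M$, it lies in $A\otimes\mathcal K$ for a finite-dimensional subspace $\mathcal K$ of the range of that isometry.

3. Apply finite-rank projections increasing to the identity on $R$ and $R'$. They do not increase $\mathsf S$. By lower semicontinuity and compactness of the unit sphere of $\mathcal K$, the normalised vectors are $s_i$-admissible with $\liminf s_i\ge S_{\min}(\mathcal M)$.

Now (18) gives $S\big((\mathcal N_\sigma\otimes\mathcal M)(\Phi)\big)\ge S_{\min}(\mathcal N_\sigma)+S_{\min}(\mathcal M)$. Concavity extends this to mixed inputs, and product inputs give the reverse inequality.

**Proof of (b).** Use (17) with trivial $R,R'$ and $s=0$. Take two finite-energy unit vectors whose output entropies are at most $S_*+\epsilon$, with $\epsilon\le\varepsilon_1/2$. Their trace distance modulo displacements is then at most $2\sqrt{\epsilon/c}$.

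A subsequence of a minimising sequence therefore converges after displacements. Its limit is a minimiser, by lower semicontinuity. By the first approximation above, every pure minimiser is the limit of a finite-energy minimising sequence. So any two pure minimisers are at distance zero modulo displacements. This distance is attained, since matrix elements of $\mathcal D(z)$ vanish as $|z|\to\infty$.

**Proof of (c).** If $\sigma$ is Fock-diagonal, the continuous real-linear functional $\phi\mapsto F'(V_\sigma|0\rangle;V_\sigma\phi)$ is invariant under $\phi\mapsto e^{i\vartheta\hat n}\phi$. Averaging over $\vartheta$ shows that it vanishes for $\phi\perp|0\rangle$. Taking $\psi=|0\rangle$ in (16) shows that the vacuum is a minimiser, and (b) completes the proof. ∎

## 7. Capacities and cascades of beam splitters: Proofs

*Proof of Corollary 3.* Displacing $\sigma$ only displaces the output, so we may take $\sigma$ centred, with mean photon number $N_\sigma$. Theorem 2(a) and the maximum entropy property of thermal states give
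$$\mathcal C(\mathcal N_\sigma,E)\le g\big(\lambda E+(1-\lambda)N_\sigma\big)-S_{\min}(\mathcal N_\sigma). \tag{19}$$

Conversely, let $\psi$ have energy $e<E$, and encode by Gaussian displacements of $\psi$ with variance $E-e$. The average output is an output of the additive Gaussian noise channel of variance $\lambda(E-e)$. By Theorem 1,
$$\mathcal C(\mathcal N_\sigma,E)\ge g(\lambda(E-e))-S(\mathcal N_\sigma(\psi)).$$
Let $E\to\infty$, and then use $S_*=S_{\min}(\mathcal N_\sigma)$. ∎

*Proof of Theorem 4.* (a) Conjugating $\rho$ by a Gaussian unitary changes $\mathcal F_n$ only by Gaussian unitaries at its input and output. These preserve the conclusions of Theorem 2(a),(b). We may therefore assume that $\rho$ has the first and second moments of some $\tau_N$. Here $N>0$, because $\rho$ is not Gaussian.

By Section 2.2, Theorem 2 applies to $\sigma=\rho(\lambda,n)$ for all large $n$. The proof of Corollary 3 uses only additivity, $S_*=S_{\min}$ and finite energy, so it applies to the original cascade. If $\rho$ is Fock-diagonal, no conjugation is needed, and $\rho(\lambda,n)$ is Fock-diagonal by (1).

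(b) Write $\theta_n=\mathcal F_n(|0\rangle\langle0|)$. Part (a) and (19) give the upper bound in (4), with no error term.

For the lower bound, note that $\chi_\rho$ is smooth and radial, with
$$\log\frac{\chi_\rho(z)}{\chi_{\tau_N}(z)}=\frac{k_2}4|z|^4+\mathcal O(|z|^6).$$
The weights in (1) satisfy $x_\ell=\mathcal O(1/n)$ and $\sum_\ell x_\ell=1-\lambda$. Moreover,
$$v_n:=\sum_\ell x_\ell^2=(1-\lambda^2)\tanh\frac{\log(1/\lambda)}{2n}.$$
On the disc $|z|\le n^{1/8}$ we thus have $\chi_{\theta_n}=\chi_{\tau_{N'}}e^{r_n}$, with $r_n=\mathcal O(n^{-1/2})$.

Fix a large $m$. Taylor expansion gives real polynomials $p_n^\pm$ in $|z|^2$, of degree bounded independently of $n$, such that $|p_n^\pm-e^{\pm r_n}|=\mathcal O(n^{-m})$ on this disc. They have the form
$$p_n^\pm=1\pm\tfrac14k_2v_n|z|^4+\big(\text{higher powers with coefficients }\mathcal O(n^{-2})\big).$$

Let $f_n$ be the signed density of coherent inputs whose average output has characteristic function $p_n^-e^{-\lambda E|z|^2}\chi_{\theta_n}$. It is the Gaussian density of variance $E$, multiplied by a polynomial of bounded degree that differs from $1$ by coefficients $\mathcal O(1/n)$. It has mass $1$ and second moment $E$, and it is positive on a disc whose radius is a positive power of $n$.

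Restrict $f_n$ to that disc and normalise. Mixing in the vacuum with weight $\mathcal O(n^{-\infty})$ restores the energy constraint. By the Plancherel identity, the average output of the resulting ensemble is within $\mathcal O(n^{-m})$ of $\tau_{\lambda E+N'}$ in Hilbert–Schmidt norm. The region $|z|>n^{1/8}$ is negligible here because of the Gaussian factor.

For single-mode states of bounded energy, Hilbert–Schmidt distance $\epsilon$ implies trace distance $\mathcal O(\sqrt\epsilon)$ [1, Section 6], and hence entropy difference $\mathcal O(\sqrt\epsilon\log\frac1\epsilon)$ [19]. Every coherent input has output entropy $S(\theta_n)$. The Holevo quantity of the ensemble is therefore
$$g(\lambda E+N')-S(\theta_n)+\mathcal O(n^{-m/2}\log n).$$
Since $m$ is arbitrary, this proves (4).

It remains to expand $S(\theta_n)$. We have $|\chi_{\theta_n}(z)|\le e^{-\lambda|z|^2/2}$. So $\theta_n$ is within $\mathcal O(n^{-m})$, in Hilbert–Schmidt norm, of the operator with characteristic function $p_n^+\chi_{\tau_{N'}}$. That operator is $\tau_{N'}(1+\pi_n(\hat n))$, where $\pi_n$ is a polynomial of bounded degree, orthogonal to $1$ and $\hat n$ in $\tau_{N'}$.

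Let $M_2$ be the monic quadratic Meixner polynomial of $\tau_{N'}$. Its squared norm is $4N'^2(N'+1)^2$. Comparing second factorial moments gives, coefficientwise,
$$\pi_n=\frac{k_2v_n}{4N'^2(N'+1)^2}\,M_2+\mathcal O(n^{-2}).$$
Cutting the operator off at $\log^2n$ photons and normalising produces a state, at a cost of $\mathcal O(n^{-\infty})$. Expand its entropy to second order. The linear term vanishes by orthogonality, up to $\mathcal O(n^{-\infty})$. Taking $m\ge8$, we obtain
$$S(\theta_n)=g(N')-\frac{k_2^2v_n^2}{8N'^2(N'+1)^2}+\mathcal O(n^{-3}).$$
Substitute this into (4), and use $\mathcal C(\mathcal N_{\tau_N},E)=g(\lambda E+N')-g(N')$ [4]. This gives (5). ∎

## References

[1] S. Becker, N. Datta, L. Lami, C. Rouzé, *Convergence rates for the quantum central limit theorem*, Commun. Math. Phys. 383 (2021); arXiv:1912.06129.

[2] C. D. Cushen, R. L. Hudson, *A quantum-mechanical central limit theorem*, J. Appl. Probab. 8 (1971).

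[3] V. Giovannetti, A. S. Holevo, R. García-Patrón, *A solution of Gaussian optimizer conjecture for quantum channels*, Commun. Math. Phys. 334 (2015).

[4] V. Giovannetti, R. García-Patrón, N. J. Cerf, A. S. Holevo, *Ultimate classical communication rates of quantum optical channels*, Nat. Photonics 8 (2014); arXiv:1312.6225.

[5] A. Mari, V. Giovannetti, A. S. Holevo, *Quantum state majorization at the output of bosonic Gaussian channels*, Nat. Commun. 5 (2014).

[6] M. B. Hastings, *Superadditivity of communication capacity using entangled inputs*, Nat. Phys. 5 (2009).

[7] S. Beigi, M. M. Goodarzi, H. Mehrabi, *Optimal convergence rates in trace distance and relative entropy for the quantum central limit theorem*, arXiv:2410.21998.

[8] H. Mehrabi, L. Lami, M. M. Wilde, *Central limit theorem for bosonic quantum channels*, arXiv:2605.16782.

[9] S. Huber, R. König, *Coherent state coding approaches the capacity of non-Gaussian bosonic channels*, arXiv:1710.06734.

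[10] Z. Van Herstraeten, S. Guha, N. J. Cerf, *Classical capacity of quantum non-Gaussian attenuator and amplifier channels*, Int. J. Quantum Inf. (2024).

[11] OpenAI, *The entropy photon-number inequality*, preprint (2026), github.com/openai/math.

[12] G. Gour, S. Friedland, *The minimum entropy output of a quantum channel is locally additive*, IEEE Trans. Inf. Theory 59 (2013); arXiv:1105.6122.

[13] M. B. Ruskai, J. T. Yard, *Local additivity revisited*, arXiv:2111.11385.

[14] F. Leditzky, E. Kaur, N. Datta, M. M. Wilde, *Approaches for approximate additivity of the Holevo information of quantum channels*, arXiv:1709.01111.

[15] *Classical capacity of low-noise quantum channels*, arXiv:2612.28529.

[16] *Strong additivity of minimum output von Neumann entropy for all qubit-input channels*, arXiv:2612.35180.

[17] P. W. Shor, *Additivity of the classical capacity of entanglement-breaking quantum channels*, J. Math. Phys. 43 (2002).

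[18] C. King, K. Matsumoto, M. Nathanson, M. B. Ruskai, *Properties of conjugate channels with applications to additivity and multiplicativity*, Markov Process. Related Fields 13 (2007).

[19] A. Winter, *Tight uniform continuity bounds for quantum entropies*, Commun. Math. Phys. 347 (2016).

[20] M. E. Shirokov, *Adaptation of the Alicki–Fannes–Winter method for the set of states with bounded energy and its use*, Rep. Math. Phys. 81 (2018).

[21] K. Ball, E. A. Carlen, E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994).

[22] E. H. Lieb, A. Vershynina, *Upper bounds on mixing rates*, Quantum Inf. Comput. 13 (2013).

[23] L. Gao, C. Rouzé, *Complete entropic inequalities for quantum Markov chains*, Arch. Ration. Mech. Anal. 245 (2022).
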